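# Why Is the Error Gap Between Predictive Inverse Dynamics and Behavior Cloning a Variance?

Claude

*Autonomous unpublished manuscript*

## Abstract

Behavior cloning (BC) predicts an expert's action from the current state, while a predictive inverse dynamics model (PIDM) also conditions on a future state. The main theorem of Schäfer et al. (2026) identifies the gap between their optimal squared errors with an expected conditional variance. Its proof quotes the law of total variance, which is essentially the statement to be proved. We give a self-contained proof by one substitution: the difference of the two losses is affine in the action, so the action can be replaced by its conditional mean. What remains is the definition of variance. The same substitution gives the tradeoff for learned predictors under covariate shift. We also derive the sample efficiency guarantee from one Cauchy–Schwarz inequality, without comparing Fisher informations. The ingredients are classical, and our contribution is to shorten the arguments.

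## 1. Introduction

Offline imitation learning fits a policy to recorded expert behavior. BC does so by regressing actions on states. A PIDM splits the task between a state predictor, which proposes a future state, and an inverse dynamics model (IDM), which maps the current and future states to an action.

Schäfer et al. (2026) gave a theoretical account of this split. Their main result, Theorem 1, computes how much the future state lowers the optimal prediction error. They extend it to learned predictors and give conditions under which PIDM asymptotically needs no more samples than BC.

However, their analysis rests on three separate tools: the law of total variance, a bias–variance expansion, and an inequality between Fisher informations. How much of this is needed? Can the variance formula be read off without decomposing anything?

In this work, we subtract the losses before averaging them. First, we observe that the squared action cancels in the difference. The gap is therefore the same as for an expert whose action is determined by the two states. For that expert, the IDM makes no error and the error of BC is the stated variance. This proves the main theorem whenever its terms are defined.

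Second, we observe that an IDM learner could discard its future states and run BC. The IDM information bound therefore already constrains the BC estimator, which gives the sample efficiency guarantee directly.

## 2. Related Work

**PIDMs.** All numbered results below are due to Schäfer et al. (2026), and we keep their numbering. Morin et al. (2026) attribute the efficiency of IDM learning to the lower complexity and stochasticity of the true IDM. Yu (2026) shows that BC and future-conditioned imitation learn the same policy at the population optimum.

**Total variance.** The shortest proofs we know of this law take three forms. One writes each variance in terms of second moments (e.g., Khan et al., 2026, Lemma B.2). Another uses a Pythagorean, or three-point, identity and shows that the cross term has mean zero (Adlam et al., 2022, Appendix A.1; Alamri et al., 2026, Appendix A.2). The third evaluates the conditional risk at two predictions and subtracts (Wüthrich, 2026, Lemma 6.1). Section 5 compares them with ours.

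**Affine loss differences.** That two squared losses differ by an affine function of the outcome is an old observation. It underlies the elicitation of means (Savage, 1971) and the optimality of conditional expectation under Bregman losses (Banerjee et al., 2005). These works are the closest antecedents of our proof. We use the observation without computing the affine function.

**Fisher information.** That discarding data cannot increase information goes back to Fisher (1925); see also Zamir (1998). Our sample efficiency argument combines the usual Cauchy–Schwarz proof of the Cramér–Rao bound (Rao, 1945) with the principle that a richer experiment can reproduce any procedure for a poorer one (Blackwell, 1953).

## 3. Preliminaries

**Problem setting.** We write $s,s',a$ for $s_t,s_{t+k},a_t$. Expert data follow

$$
s\sim d,\qquad s'\sim p^\star(\cdot\mid s),\qquad a\sim\pi^\star_{\rm idm}(\cdot\mid s,s'),
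$$

so the expert policy is

$$
\pi^\star(a\mid s)=\int p^\star(s'\mid s)\,\pi^\star_{\rm idm}(a\mid s,s')\,ds'. \tag{1}
$$

Actions are real. Appendix B covers vector actions.

**BC** has optimal predictor $f(s)\triangleq\mathbb E[a\mid s]$. The expected prediction error of a predictor $h$ is $\mathrm{EPE}(h)\triangleq\mathbb E[(a-h(s))^2]$.

**PIDM** has optimal IDM predictor $g(s,s')\triangleq\mathbb E[a\mid s,s']$. For a state predictor $p$, the error $\mathrm{EPE}(h;p)$ is the mean of $(a-h(s,s'))^2$ when $p$ replaces $p^\star$ in the sampling scheme above.

**Notation.** Our $f$ and $g$ are the $f^\star_{\rm bc}$ and $f^\star_{\rm idm}$ of Schäfer et al. We omit their arguments when no confusion can arise. Unmarked expectations refer to expert data, and the subscript $\mathcal D$ denotes averaging over training sets.

## 4. Theoretical Analysis

We treat prediction error in Section 4.1 and sample efficiency in Section 4.2. Appendix A contains the proofs.

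### 4.1. Generalization Gap

Let

$$
\Delta_{p^\star}\triangleq\mathrm{EPE}(f)-\mathrm{EPE}(g;p^\star).
$$

We assume only that this is defined: the means $f$ and $g$ exist, and the two errors are not both infinite.

**Theorem 1.** *The optimal predictors satisfy*

$$
\Delta_{p^\star}=\mathbb E_{s\sim d}\Big[\mathrm{Var}_{s'\sim p^\star(\cdot\mid s)}\big(g(s,s')\big)\Big]\ge0 .
$$

Intuitively, neither $f$ nor $\Delta_{p^\star}$ changes if the expert always plays $a=g(s,s')$, and for that expert the theorem holds by definition.

Next, we consider learned predictors used with an approximate state predictor $\widehat p$.

**Assumption 1 (Support).** The density $\widehat p(\cdot\mid s)$ vanishes wherever $p^\star(\cdot\mid s)$ does, so that $\widehat p=w\,p^\star$ for a ratio $w(s,s')$.

**Assumption 2 (i.i.d.).** BC is trained on $n$ independent expert pairs $(s,a)$, and the IDM on $m$ independent expert triples $(s,s',a)$. Test samples are independent of the training data.

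Let $\widehat f$ and $\widehat g$ be the learned predictors. Their errors include an average over the training set and are taken to be finite.

**Corollary 1.** *Under Assumptions 1–2, set*

$$
\begin{aligned}
\delta&\triangleq\mathbb E\big[\mathrm{Var}_{\mathcal D}(\widehat f)-w\,\mathrm{Var}_{\mathcal D}(\widehat g)\big],\\
\beta&\triangleq\mathbb E\big[(\mathbb E_{\mathcal D}\widehat f-f)^2-w\,(\mathbb E_{\mathcal D}\widehat g-g)^2\big],\\
\gamma&\triangleq\mathbb E\big[(1-w)\,\mathrm{Var}(a\mid s,s')\big].
\end{aligned}
$$

*Then*

$$
\mathrm{EPE}(\widehat f)-\mathrm{EPE}(\widehat g;\widehat p)=\Delta_{p^\star}+\delta+\beta+\gamma .
$$

### 4.2. Sample Efficiency Gain

Consider families of action densities $\pi_\mu(a\mid s)$ and $\pi_\xi(a\mid s,s')$ with real parameters.

**Assumption 3 (Expressivity).** There are $\mu^\star$ and $\xi^\star$ with $\pi_{\mu^\star}=\pi^\star$ and $\pi_{\xi^\star}=\pi^\star_{\rm idm}$.

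The scores and Fisher informations at these parameters are

$$
U\triangleq\partial_\mu\ln\pi_\mu(a\mid s)\big|_{\mu^\star},\quad
T\triangleq\partial_\xi\ln\pi_\xi(a\mid s,s')\big|_{\xi^\star},\quad
F_\mu\triangleq\mathbb E[U^2],\quad F_\xi\triangleq\mathbb E[T^2].
$$

For estimators $\widehat\mu_n$ and $\widehat\xi_m$, let $b_\mu,b_\xi$ be their biases and $b'_\mu,b'_\xi$ the derivatives of these biases, all at the true parameters.

Theorem 2 and Corollary 2 assume the usual Cramér–Rao regularity, as the originals do. That is, the true parameters are interior, the scores have mean zero and finite positive variance, and each estimator's mean can be differentiated under the integral sign. The ratios of the variances to their biased Cramér–Rao bounds are

$$
r_\mu\triangleq\frac{nF_\mu\mathrm{Var}(\widehat\mu_n)}{(1+b'_\mu)^2},\qquad
r_\xi\triangleq\frac{mF_\xi\mathrm{Var}(\widehat\xi_m)}{(1+b'_\xi)^2}. \tag{2}
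$$

An estimator *asymptotically attains its bound* if its ratio is defined and tends to $1$.

**Theorem 2.** *Under Assumptions 2–3, suppose both estimators asymptotically attain their bounds, and let $n$ and $m$ be sample sizes at which they have mean squared error $\varepsilon$. For large $n$ and $m$,*

$$
\eta\triangleq\frac nm\approx\frac{F_\xi}{F_\mu}\,
\frac{(\varepsilon-b_\xi^2)(1+b'_\mu)^2}{(\varepsilon-b_\mu^2)(1+b'_\xi)^2}. \tag{3}
$$

*Precisely, the left side divided by the right side is $r_\mu/r_\xi$, which tends to $1$.*

To compare $\eta$ with $1$, the two families must be linked.

**Assumption 4 (Local shared parameterization).** Near $\xi^\star$ there is a $C^1$ map $\Psi$ with $\Psi(\xi^\star)=\mu^\star$, $\Psi'(\xi^\star)=1$, and

$$
\pi_{\Psi(\xi)}(a\mid s)=\int p^\star(s'\mid s)\,\pi_\xi(a\mid s,s')\,ds'. \tag{4}
$$

**Assumption 5 (Regularity).** The density $\pi_\xi$ is differentiable in $\xi$, and (4) can be differentiated under the integral sign.

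**Lemma 1.** *Under Assumptions 3–5, $F_\xi\ge F_\mu$.*

**Corollary 2.** *Under the conditions of Theorem 2 and Assumptions 4–5, suppose $b_\mu^2=b_\xi^2$ and $b'_\mu=b'_\xi$. Then $\eta\ge1/r_\xi$, and hence $\eta\gtrsim1$.*

Our proof of Corollary 2 uses neither Theorem 2 nor Lemma 1, and it does not require the BC estimator to attain its bound.

## 5. Comparison with Known Proofs

**Main theorem.** The original proof of Theorem 1 becomes self-contained only after a proof of the conditional law of total variance is added. Each proof below uses $f=\mathbb E[g\mid s]$. The table lists the remaining work.

| Proof | Algebra | Averaging and final step |
|---|---|---|
| Second moments | Derive $\mathrm{Var}\,X=\mathbb E X^2-(\mathbb EX)^2$ and apply it three times | Average $a^2$ in two stages, then cancel the moments of $a$ and $g$ |
| Pythagorean | Derive $(a-f)^2=(a-g)^2+(g-f)^2+2(a-g)(g-f)$ | Average three terms and show that the last vanishes |
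| Two evaluations | Expand the conditional risk of a prediction $c$ | Evaluate at $c=f$ and $c=g$, subtract, and refactor |
| This paper | Note that $a^2$ cancels | Set $a=g$ |

Our proof has no auxiliary identity, cross term, or uncentered second moment. The same substitution also supplies $f=\mathbb E[g\mid s]$, and an infinite gap needs no separate case.

The margin over these textbook arguments is small, since they already take only a few lines. All four rest on linearity of expectation, and computing the coefficients of our affine function would recover the Pythagorean proof. The simplification is that this computation is unnecessary.

**Remaining results.** For Corollary 1, one substitution argument replaces two successive expansions and their cross terms.

For Corollary 2, the original route uses two Cramér–Rao bounds, formula (3), and Lemma 1, which it proves through a Bayes posterior and Jensen's inequality. We keep the derivative of (4) and replace the rest by one Cauchy–Schwarz inequality.

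We claim no improvement on known proofs of Theorem 2 or Lemma 1, and include them for completeness.

## 6. Conclusion

The error gap between BC and PIDM is a variance because it depends on the expert's action only through the conditional mean $g$. Replacing the action by that mean proves the main theorem at full strength. The sample efficiency guarantee holds because every BC estimator can also be computed from IDM data.

## Impact Statement

This work shortens proofs of existing results and introduces no algorithm or dataset.

## A. Proofs

### A.1. Notation

A function is *affine in $a$* if it has the form $c_0(s,s')+c_1(s,s')\,a$. By linearity, averaging it over $a$ at fixed $(s,s')$ amounts to setting $a=g$.

We compute expectations as iterated integrals. The Fubini–Tonelli theorem permits this for any difference of two nonnegative functions of which at least one is integrable. This covers $f$ and $\Delta_{p^\star}$ whenever they are defined.

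### A.2. Proof of Theorem 1

*Proof.* By definition,

$$
f=\mathbb E[a\mid s],\qquad \Delta_{p^\star}=\mathbb E\big[(a-f)^2-(a-g)^2\big].
$$

Both integrands are affine in $a$, the second because $a^2$ cancels. Averaging over $a$ first therefore sets $a=g$:

$$
f=\mathbb E[g\mid s],\qquad \Delta_{p^\star}=\mathbb E\big[(g-f)^2\big].
$$

By the definition of variance, $\Delta_{p^\star}=\mathbb E[\mathrm{Var}(g\mid s)]\ge0$. ∎

### A.3. Proof of Corollary 1

*Proof.* Let $x$ and $y$ be independent with $\mathbb E[(x-y)^2]<\infty$. Each is square integrable, as one sees by fixing a value of the other. Denote their means by $\bar x$ and $\bar y$. The expression

$$
(x-y)^2-(x-\bar x)^2-(y-\bar y)^2
$$

is affine in each variable separately, so averaging sets $x=\bar x$ and then $y=\bar y$. Thus

$$
\mathbb E[(x-y)^2]=\mathrm{Var}(x)+\mathrm{Var}(y)+(\bar x-\bar y)^2. \tag{5}
$$

At almost every test input, (5) applies with $x$ the action and $y$ the learned prediction. Integrating over inputs and using $\widehat p=w\,p^\star$ gives

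$$
\begin{aligned}
\mathrm{EPE}(\widehat f)&=\mathbb E\big[\mathrm{Var}(a\mid s)+\mathrm{Var}_{\mathcal D}(\widehat f)+(\mathbb E_{\mathcal D}\widehat f-f)^2\big],\\
\mathrm{EPE}(\widehat g;\widehat p)&=\mathbb E\big[w\,\mathrm{Var}(a\mid s,s')+w\,\mathrm{Var}_{\mathcal D}(\widehat g)+w\,(\mathbb E_{\mathcal D}\widehat g-g)^2\big].
\end{aligned}
$$

All six terms are nonnegative and hence have finite expectation. In particular $\mathrm{EPE}(f)$ is finite, and so is $\mathrm{EPE}(g;p^\star)$ by Theorem 1.

Now subtract term by term. The first terms have expectations $\mathrm{EPE}(f)$ and $\mathrm{EPE}(g;p^\star)-\gamma$, so they contribute $\Delta_{p^\star}+\gamma$. The second terms contribute $\delta$, and the third contribute $\beta$. ∎

### A.4. Proof of Theorem 2

*Proof.* Apply (5) with $x$ the true parameter and $y$ its estimator:

$$
\mathrm{Var}(\widehat\mu_n)=\varepsilon-b_\mu^2,\qquad
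\mathrm{Var}(\widehat\xi_m)=\varepsilon-b_\xi^2. \tag{6}
$$

Substitute (6) into (2) and divide $r_\mu$ by $r_\xi$, both of which are positive for large $n$ and $m$. The quotient is $n/m$ divided by the right side of (3). ∎

### A.5. Proof of Lemma 1

Differentiating (4) at $\xi^\star$, with $\Psi'(\xi^\star)=1$, gives

$$
\pi^\star(a\mid s)\,U=\int p^\star(s'\mid s)\,\pi^\star_{\rm idm}(a\mid s,s')\,T\,ds'. \tag{7}
$$

Here a score is set to zero where its density vanishes. The parameter derivative vanishes there too, since the density is at an interior minimum.

*Proof.* Fix $(s,a)$. The right side of $T^2\ge T^2-(T-U)^2$ is affine in $T$ and equals $U^2$ at $T=U$. By (1) and (7),

$$
\int p^\star(s'\mid s)\,\pi^\star_{\rm idm}(a\mid s,s')\,T^2\,ds'\ \ge\ \pi^\star(a\mid s)\,U^2 .
$$

Integrating over $a$ and $s\sim d$ gives $F_\xi\ge F_\mu$. ∎

### A.6. Proof of Corollary 2

*Proof.* Write $b'$ for the common bias derivative. The estimators have the same mean squared error and squared bias, so by (5) they have the same variance $V$.

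Draw $n$ independent expert triples, with scores $U_i$ and $T_i$. Compute $\widehat\mu_n$ from their state–action pairs, and let $Z=\widehat\mu_n-\mathbb E[\widehat\mu_n]$. Then

$$
1+b'=\mathbb E\Big[Z\sum_{i=1}^nU_i\Big]=\mathbb E\Big[Z\sum_{i=1}^nT_i\Big].
$$

The first equality differentiates the mean of $\widehat\mu_n$ under the integral sign and uses $\mathbb E[U_i]=0$. The second integrates out $s'_i$ using (7), the derivative of (4). This is valid because $Z$ involves no future state and both $Z$ and $T_i$ are square integrable.

The $T_i$ are independent and centered, so their sum has second moment $nF_\xi$. Cauchy–Schwarz and the definition of $r_\xi$ give

$$
(1+b')^2\le nF_\xi V=\eta\,r_\xi\,(1+b')^2 .
$$

Since $r_\xi$ is defined, $1+b'\ne0$, and therefore $\eta\ge1/r_\xi$. ∎

## B. Extensions

### B.1. Vector Actions and Other Losses

Appendix A.2 applies to vector actions and to any nonnegative loss $\ell$ for which $\ell(a,f)-\ell(a,g)$ is affine in $a$. Whenever the two risks are not both infinite, setting $a=g$ gives

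$$
\mathbb E[\ell(a,f)]-\mathbb E[\ell(a,g)]=\mathbb E\big[\ell(g,f)-\ell(g,g)\big].
$$

For $\ell(a,c)=\lVert a-c\rVert^2$, the gap is $\mathbb E[\operatorname{tr}\mathrm{Cov}(g\mid s)]$. For a Bregman loss $D_\phi$, it is $\mathbb E[D_\phi(g,f)]$, as in Banerjee et al. (2005).

For finitely many actions encoded as one-hot vectors, the cross-entropy $\ell(a,c)=-\sum_ja_j\ln c_j$ is linear in $a$. With the convention $0\ln0=0$, the gap is $\mathbb E[\mathrm{KL}(g\,\|\,f)]$, which is the cross-entropy formula of Schäfer et al. (2026, Appendix B.1).
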